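\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{residual}{Residual Lemma}
\newtheorem*{domino}{Two-Input Domino Lemma}

\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{Fisher Information of Random Deep Networks\\ beyond the Unit-wise Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fisher information matrix $G$ is the metric used in natural gradient learning. Amari, Karakida and Oizumi found, under a mean field approximation, that in a random network of width $n$ it is unit-wise block diagonal up to entries of order $1/\sqrt n$. Such an estimate controls neither the quadratic form of $G$ nor its inverse. We determine the neglected terms. We allow any fixed depth, any Lipschitz nonlinearity, random biases, and high-dimensional inputs satisfying a Poincar\'e inequality. We construct an explicit matrix $\hat G$ that approximates all of $G$ with relative Frobenius error $O_p(1/\sqrt n)$, and this rate is attained. The inverse of $\hat G$ is block tridiagonal across layers and can be applied in $O(n^3)$ operations. When the number of outputs grows, all but a vanishing fraction of the eigenvalues of $\hat G^{-1}G$ tend to 1. When all widths are proportional, we obtain the error of the unit-wise approximation with its exact leading term, and prove that this approximation is spectrally correct if and only if the mean slopes of the hidden units vanish asymptotically. It is therefore correct after slope centering. For ordinary ReLU or sigmoid networks, no layer-wise block-diagonal matrix is correct.
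\end{abstract}

\section{Introduction}

Natural gradient learning (Amari, 1998) multiplies the gradient by the inverse of the Fisher information matrix $G$. A network of width $n$ has $P\asymp n^2$ parameters, so $G$ has to be replaced by something simpler. One choice is the matrix $G^*$ that keeps only the blocks of single units (Ollivier, 2015). Amari, Karakida and Oizumi (2018, Theorem 1) supported this choice by a mean field calculation: in a random network, each entry of $G-G^*$ is $O_p(1/\sqrt n)$. They also warned that these entries are so numerous that nothing follows for $G^{-1}$ or for the lengths of tangent vectors.

We replace their estimate by one that does control lengths and inverses. Let $n_L$ be the number of outputs, which may be anything from 1 to order $n$. From the weights, the biases and the first two moments of the input we build a matrix $\hat G$, and we prove that
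\[
 \|G-\hat G\|_F/\|G\|_F=O_p(1/\sqrt n)
\]
in centered coordinates (Theorem 1). In the original coordinates, the entries of the remainder have root mean square $O_p(1/n)$. Thus $\hat G$ accounts for the terms of order $1/\sqrt n$. Its inverse is block tridiagonal, and if $n_L\to\infty$, all but $o_p(P)$ eigenvalues of $\hat G^{-1}G$ are close to 1 (Theorem 2). No mean field hypothesis is used.

This lets us decide when the unit-wise approximation is valid. Suppose all widths are of order $n$. Average the slope of each hidden unit over inputs, and let $\alpha$ be the largest mean square of these averages in a layer. The relative error of $G^*$ is of exact order $\alpha$, up to $O_p(1/\sqrt n)$, and $G^*$ is spectrally equivalent to $G$ precisely when $\alpha\to0$ (Theorem 3). Monotone activations never satisfy this condition. Any nonlinear activation satisfies it after slope centering, which was proposed by Schraudolph (1998) and by Raiko, Valpola and LeCun (2012). The latter authors argued that it brings $G$ closer to a diagonal matrix.

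Several earlier results are close to ours. Dong, Zhang, Yao and Sun (2025) proved, for linear models and one hidden layer, that a single off-diagonal Hessian block is small relative to a diagonal block when there are many outputs. We need the combined effect of all the blocks, at any depth. Karakida and Osawa (2020) showed that unit-wise and other approximate natural gradients converge quickly on a fixed training set at infinite width. This does not require the approximate metric to be close to $G$. Pennington and Worah (2018) computed the limiting spectrum of $G$ for one hidden layer and Gaussian data. Kronecker-factored blocks with a block-tridiagonal inverse were proposed by Martens and Grosse (2015) on heuristic and experimental grounds. The factorization is exact for linear networks (Bernacchia, Lengyel and Hennequin, 2018), and its error in trained networks was measured by Lugherini and Hosseini (2026). We know of no earlier proof that the tridiagonal structure is asymptotically exact in a nonlinear network.

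The feedforward part of $\hat G$ treats a layer as a linear map plus noise, as is done for deep random features (Bosch, Panahi and Hassibi, 2023; Schr\"oder et al., 2023). Schr\"oder et al. (2024) conjectured an $O(1)$ Frobenius error for this linearization, for centered features and possibly correlated weights, and treated two layers rigorously. Lemma 2 gives this error at every depth for independent weights and uncentered features.

\section{Random deep networks}

We consider the network
\begin{equation}\label{net}
 x^0=x,\qquad u^l=W_lx^{l-1}+b^l,\qquad x^l_i=\varphi_l(u^l_i),\qquad l=1,\dots,L,
\end{equation}
where $x^l\in\mathbb R^{n_l}$. The depth $L\ge2$, the activations, and constants $K\ge1$, $\sigma_l>0$, $\sigma_{bl}\ge0$ are fixed, and $n\to\infty$. The following assumptions hold throughout.

\begin{description}
\item[Widths.] $n/K\le n_l\le Kn$ for $0\le l<L$, and $1\le n_L\le Kn$.
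\item[Parameters.] The entries of the $W_l$ and $b^l$ are independent centered Gaussians with variances $\tau_l=\sigma_l^2/n_{l-1}$ and $\sigma_{bl}^2$.
\item[Activations.] Each $\varphi_l$ is Lipschitz, and $\varphi_l'$ is a bounded Borel version of its derivative. The hidden activations are not affine, and $\varphi_L$ is not constant.
\item[Input.] The input is independent of the parameters, has a density, and satisfies the Poincar\'e inequality $\Var g(x)\le K\,\E|\nabla g(x)|^2$. Its mean $m^0$ and covariance $C_0$ satisfy $|m^0|^2\le Kn$ and $C_0\succeq I/K$.
\end{description}
For example, $x$ may be any Gaussian vector with $|m^0|^2\le Kn$ and $I/K\preceq C_0\preceq KI$.

The symbol $\E$ averages over $x$ and over an independent copy $x'$, with the parameters fixed. The symbols $O_p$ and $o_p$ refer to the randomness of the parameters, and $\Theta_p$ means $O_p$ in both directions. We write $c$ and $\gamma$ for positive quantities, changing from line to line, with $c=O_p(1)$ and $1/\gamma=O_p(1)$. We often use that a nonnegative variable is $O_p(t_n)$ if one of its conditional expectations is. The operator norm is $\|\cdot\|$, and $\langle X,Y\rangle=\tr X^TY$.

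We use three standard facts (see Ledoux, 2001). Every moment of $\|W_l\|$ is bounded uniformly in $n$. The standard Gaussian law satisfies the Poincar\'e inequality with constant 1. Under a Poincar\'e inequality with constant $K$, a 1-Lipschitz function $g$ has $\|g-\E g\|_{L^p}$ bounded in terms of $p$ and $K$.

\medskip
We first assign an operating point to every unit. Let $f$ be bounded or Lipschitz, and let $\xi\sim N(0,v)$ with $v>0$. Put
\[
 \bar f(\mu)=\E_\xi f(\mu+\xi),\qquad
 r_f(\mu,\xi)=f(\mu+\xi)-\bar f(\mu)-\bar f'(\mu)\xi .
\]
Since $\bar f'(\mu)=\E_\xi[\xi f(\mu+\xi)]/v$, the residual $r_f(\mu,\cdot)$ is orthogonal to $1$ and $\xi$. Both $|\bar f'|$ and $|r_f|/(1+|\xi|)$ are bounded, uniformly in $\mu,\xi$ and locally uniformly in $v$. For Lipschitz $f$, we also have $\bar f'(\mu)=\E_\xi f'(\mu+\xi)$.

Start from $m^0$ and $v_1=\tau_1\tr C_0$. In layer $l$, take $v=v_l$ and $\varphi=\varphi_l$, and define
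\begin{equation}\label{pass}
\begin{gathered}
 \mu^l=W_lm^{l-1}+b^l,\qquad m^l_i=\bar\varphi(\mu^l_i),\qquad a^l_i=\bar\varphi'(\mu^l_i),\\
 \rho^l_i=\E_\xi\, r_\varphi(\mu^l_i,\xi)^2,\qquad
 \nu^l_i=\Var_\xi\varphi'(\mu^l_i+\xi),\\
 v_{l+1}=\tau_{l+1}\sum_i\{v_l(a^l_i)^2+\rho^l_i\}\quad(l<L).
\end{gathered}
\end{equation}
We call $a^l_i$ the mean slope of the unit. Appendix II gives these quantities for ReLU.

Together with the ordinary network (\ref{net}), we treat the \emph{slope-centered network}. Its hidden units output
\[
 x^l_i=\varphi_l(u^l_i)-\bar\varphi_l'(\mu^l_i)(u^l_i-\mu^l_i).
\]
The right-hand side is regarded as a fixed function of $u^l_i$ when we differentiate with respect to the parameters. For this network we set $a^l_i=0$ for $l<L$ in (\ref{pass}). All statements cover both networks unless one of them is named.

Put $z^l=x^l-m^l$, $A_l=\diag(a^l)$, $F_l=A_lW_l$ and $B_l=W_{l+1}A_l$. Then $u^l-\mu^l=W_lz^{l-1}$, and both networks obey the exact relations
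\begin{equation}\label{exact}
 z^l=F_lz^{l-1}+r^l,\qquad D_l:=\frac{\partial x^l}{\partial u^l}=A_l+\diag(e^l),
\end{equation}
where $r^l_i=r_{\varphi_l}(\mu^l_i,u^l_i-\mu^l_i)$ and $e^l_i=\varphi_l'(u^l_i)-\bar\varphi_l'(\mu^l_i)$. Each $z^l$ is a $c$-Lipschitz function of $x$.

The recursion (\ref{pass}) does not degenerate. Given the earlier layers, the $\mu^l_i$ are independent $N(0,s_l)$ variables, with $s_l=\tau_l|m^{l-1}|^2+\sigma_{bl}^2$. Suppose that $s_l$, $v_l$ and $1/v_l$ are $O_p(1)$, as they are for $l=1$. Then $|\mu^l|^2=O_p(n_l)$, and at most $\delta n_l$ units have $(\mu^l_i)^2>|\mu^l|^2/(\delta n_l)$. So for every continuous positive function $h$ and every $\delta>0$,
\begin{equation}\label{nondeg}
 h(\mu^l_i,v_l)\ge\gamma\quad\text{for all but at most $\delta n_l$ units,}
\end{equation}
where $\gamma$ depends on $h$ and $\delta$. This applies to $\rho^l_i$ and $\nu^l_i$ in a hidden layer, and to $(a^L_i)^2+\nu^L_i$. Moreover $|m^l_i|\le c(1+|\mu^l_i|)$ and $\rho^l_i\le c$. Hence $s_{l+1}$, $v_{l+1}$ and $1/v_{l+1}$ are $O_p(1)$, and these bounds hold in all layers by induction.

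\begin{lemma}\label{conc}
Let $y,\tilde y$ be vector functions of $x$, of dimension $O(n)$, whose Lipschitz constants and means have size $O_p(1)$. Then:

(a) $\|\E yy^T\|\le c$.

(b) $\|\E[g\,y\tilde y^T]\|_F^2\le c\,\E g^2$ for all scalar functions $g$ with $\E g=0$.

(c) $|y|^2-\E|y|^2$ and $y(x)\cdot y(x')$ have $L^6$ norms at most $c\sqrt n$.
\end{lemma}

\begin{proof}
For (a), apply the Poincar\'e inequality to linear functions of $y$. For any matrix $Q$, the same inequality and (a) give
\[
 \Var(y^TQ\tilde y)\le c\,\E\big[|Q\tilde y|^2+|Q^Ty|^2\big]\le c\|Q\|_F^2 .
\]
Thus $\langle Q,\E[g\,y\tilde y^T]\rangle\le c\|Q\|_F\|g\|_{L^2}$, which is (b). For (c), the function $|y|$ is $c$-Lipschitz and $\E|y|\le c\sqrt n$. The first bound follows by factoring $|y|^2-(\E|y|)^2$. For fixed $x'$, the mean and the Lipschitz constant of $y(x)\cdot y(x')$ are at most $c|y(x')|$ in size, which gives the second.
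\end{proof}

For any square-integrable scalar $g$ and vector $y$, the Cauchy--Schwarz inequality gives the Bessel-type bound
\begin{equation}\label{bessel}
 |\E[gy]|^2\le\|\E yy^T\|\;\E g^2 .
\end{equation}

The next lemma says that the residuals act like fresh noise. It is proved in Appendix I.

\begin{residual}
Let $1\le l\le L$, and suppose that
\begin{equation}\label{hyp}
 |\E z^k|=O_p(1)\ \ (k<l),\qquad \tau_l\,\E|z^{l-1}|^2=v_l+O_p(1/\sqrt n).
\end{equation}
Let $f$ be bounded or Lipschitz, and put $r_i=r_f(\mu^l_i,u^l_i-\mu^l_i)$. Then
\[
 |\E r|^2,\qquad \|\E\, r(z^k)^T\|_F^2\ \ (k<l),\qquad
 \big\|\E rr^T-\diag\big(\E_\xi\, r_f(\mu^l_i,\xi)^2\big)\big\|_F^2
\]
are all $O_p(n_l/n)$.
\end{residual}

For $0\le k\le l<L$, we approximate $C_{lk}=\E\,z^l(z^k)^T$ by
\begin{equation}\label{Chat}
 \hat C_{lk}=F_l\cdots F_{k+1}\hat C_k,\qquad
 \hat C_l=F_l\hat C_{l-1}F_l^T+R_l .
\end{equation}
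Here $\hat C_0=R_0=C_0$, $R_l=\diag(\rho^l)$ for $l\ge1$, and an empty product is the identity.

\begin{lemma}\label{forward}
Condition (\ref{hyp}) holds for every $l\le L$, and $\|C_{lk}-\hat C_{lk}\|_F=O_p(1)$ for $0\le k\le l<L$.
\end{lemma}

\begin{proof}
We have $C_{00}=\hat C_0$, and (\ref{hyp}) holds for $l=1$. Assume (\ref{hyp}) for some $l<L$, and the Frobenius bound for the earlier layers. By (\ref{exact}) and the Residual Lemma, $|\E z^l|=O_p(1)$. For the same reason, the identities
\[
 C_{lk}=F_lC_{l-1,k}\ \ (k<l),\qquad C_{ll}=F_lC_{l-1,l-1}F_l^T+R_l
\]
hold up to matrices of Frobenius norm $O_p(1)$. This proves the Frobenius bound in layer $l$. With $w_i$ the rows of $W_l$, it also gives
\[
 \E|z^l|^2=\sum_i\{(a^l_i)^2\,w_i^TC_{l-1,l-1}w_i+\rho^l_i\}+O_p(\sqrt n).
\]
Given the earlier layers, $w_i^TC_{l-1,l-1}w_i$ has mean $v_l+O_p(1/\sqrt n)$ and variance $2\tau_l^2\|C_{l-1,l-1}\|_F^2=O_p(1/n)$. Hence $\sum_i|w_i^TC_{l-1,l-1}w_i-v_l|=O_p(\sqrt n)$. The $a^l_i$ are bounded, so (\ref{hyp}) holds for $l+1$.
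\end{proof}

The slopes need not be Lipschitz in $x$, as ReLU shows. They nevertheless satisfy the analogue of Lemma \ref{conc}(a).

\begin{lemma}\label{slopes}
Let $1\le l\le L$, and let $y$ be either $e^l$ or the vector with entries $(e^l_i)^2-\nu^l_i$. Then $\|\E yy^T\|=O_p(1)$ and $|\E y|^2=O_p(n_l/n)$.
\end{lemma}

\begin{proof}
For bounded $f$, applied entrywise,
\[
 f(u^l)-\bar f(\mu^l)=\diag(\bar f'(\mu^l))\,W_lz^{l-1}+r .
\]
The vector $r$ obeys both bounds by the Residual Lemma. The other term obeys the first bound by Lemma \ref{conc}(a). It obeys the second because $|W_l\E z^{l-1}|^2$ has conditional mean $n_l\tau_l|\E z^{l-1}|^2$. The choice $f=\varphi_l'$ gives the claim for $e^l$. For $f=(\varphi_l')^2$ we have
\[
 (e^l_i)^2-\nu^l_i=f(u^l_i)-\bar f(\mu^l_i)-2\bar\varphi_l'(\mu^l_i)e^l_i,
\]
which gives the other claim.
\end{proof}

\section{Fisher information and its approximations}

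We observe $x^L$ with additive standard Gaussian noise. The Fisher information for the parameter vector $\theta\in\mathbb R^P$ is then $G=\E[(\partial_\theta x^L)^T\partial_\theta x^L]$, where derivatives are computed by back-propagation.

We write $u^l=W_lz^{l-1}+\mu^l$ and use $(W_l,\mu^l)$ as coordinates, keeping the vectors $m^{l-1}$ fixed. This linear change of coordinates acts inside each unit. It preserves the unit-wise block structure and the eigenvalues of one metric relative to another. In these \emph{centered coordinates}, the block of $G$ for layers $l$ and $k$ is
\begin{equation}\label{G}
 G_{lk}=\E\big[J_l^TJ_k\otimes z_*^{l-1}(z_*^{k-1})^T\big],\qquad z_*^l=(z^l,1),
\end{equation}
where $J_L=D_L$ and $J_l=J_{l+1}W_{l+1}D_l$. The unit-wise approximation $G^*$ is obtained by setting to zero all entries that connect different units.

For $1\le k\le l\le L$, we approximate $S_{lk}=\E J_l^TJ_k$ by
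\begin{equation}\label{Shat}
 \hat S_{lk}=\hat S_lB_{l-1}\cdots B_k,\qquad
 \hat S_l=B_l^T\hat S_{l+1}B_l+\Lambda_l\quad(l<L),
\end{equation}
where
\[
 \hat S_L=\Lambda_L=\diag\big((a^L_i)^2+\nu^L_i\big),\qquad
 \Lambda_l=\tau_{l+1}(\tr\hat S_{l+1})\diag(\nu^l)\quad(l<L).
\]
Our approximation of the Fisher information is the symmetric matrix $\hat G$ with blocks
\begin{equation}\label{Ghat}
 \hat G_{lk}=\hat S_{lk}\otimes(\hat C_{l-1,k-1}\oplus1),\qquad k\le l .
\end{equation}
The recursions show that all $\hat S_{lk}$ and $\hat C_{lk}$ have operator norm $O_p(1)$. So does $G$, by Lemma \ref{conc}(a) and the bound $\sup_x\|J_l\|\le c$.

For natural gradient learning, metrics should be compared multiplicatively. For positive semidefinite $H,H'$ and $0<\varepsilon\le1$, let $d_\varepsilon(H,H')$ be the least codimension of a subspace on which
\[
 e^{-\varepsilon}\,p^TH'p\le p^THp\le e^{\varepsilon}\,p^TH'p .
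\]
We call $H$ and $H'$ \emph{spectrally equivalent}, and write $H\approx H'$, if $d_\varepsilon(H,H')=o_p(P)$ for every $\varepsilon$. Intersecting subspaces shows that this is an equivalence relation. If $H'$ is positive definite, the min-max principle shows that the number of eigenvalues of $H'^{-1}H$ outside $[e^{-\varepsilon},e^\varepsilon]$ lies between $d_\varepsilon$ and $2d_\varepsilon$.

\section{Structure of the full Fisher information matrix}

The domino lemma of Amari, Karakida and Oizumi evaluates single entries of $J_l^TJ_l$ at one input. We need the average over inputs in Frobenius norm, and the square of this norm involves two inputs. To separate the backward pass from the forward pass, we use Gaussian conditioning, as in Bolthausen (2014) and Yang (2019).

\begin{domino}
For $1\le k\le l\le L$,
\[
 \|S_{lk}-\hat S_{lk}\|_F^2=O_p(n_L/n).
\]
\end{domino}

\begin{proof}
The matrix $S_{LL}-\hat S_L$ is diagonal, with entries $2a^L_i\E e^L_i+\E[(e^L_i)^2-\nu^L_i]$. So Lemma \ref{slopes} gives the case $k=L$. We proceed by downward induction on $k$.

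Fix $k<l\le L$, and abbreviate
\[
 W=W_{k+1},\quad\tau=\tau_{k+1},\quad e=e^k,\quad V=\diag(e),\quad M=J_l^TJ_{k+1}.
\]
The rank of $M$ is at most $n_L$. When $l=k+1$, put also $N=W^TMW-\tau(\tr M)I$. We claim that
\begin{equation}\label{claims}
 \|\E[MWV]\|_F^2=O_p(n_L/n),\qquad \|\E[VNV]\|_F^2=O_p(n_L/n).
\end{equation}
Let a prime on a matrix denote evaluation at $x'$, and put $Q=VV'$. The two squared norms are
\begin{equation}\label{two}
 \E\langle MW,M'WQ\rangle\qquad\text{and}\qquad \E\langle N,QN'Q\rangle .
\end{equation}

\emph{Resampling.} Condition on $x$, $x'$ and the first $k$ layers. This fixes $Q$. Let $\Pi$ be the orthogonal projection onto the span of $x^k(x)$, $x^k(x')$ and $m^k$. With $W^\circ$ an independent copy of $W$, put
\[
 \tilde W=W(I-\Pi)+W^\circ\Pi .
\]
The matrices $J_j,J_j'$ with $j>k$ depend on $W$ only through $W\Pi$. Therefore $\tilde W$ is independent of them, and it has the law of $W$. We show that replacing the displayed factors $W$ in $MW$, $M'W$, $N$ and $N'$ by $\tilde W$ changes the conditional means of the inner products in (\ref{two}) by $O(n_L/n)$. The constants in this step are deterministic.

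Call a matrix \emph{small} if its Frobenius norm is $O(\sqrt{n_L/n})$ in every conditional $L^p$, $p<\infty$. Smallness is preserved under multiplication by a matrix whose operator norm has bounded moments. Put $T=J_{k+1}W$ and $\tilde T=J_{k+1}\tilde W$. Suppose $Y$ is fixed by the conditioning and $\|Y\|_F=O(1)$. Then $TY$ and $\tilde TY$ are small, and so are their primed versions. Indeed, each has the form $D_LZY_1$ or $D_L'ZY_1$, where $Z$ has the law of $W_L$, the matrix $Y_1$ is independent of $Z$, and $\|Y_1\|_F$ has bounded moments. We use this with $Y=\Pi$ and $Y=Q\Pi$. In particular, $T-\tilde T=(T-\tilde T)\Pi$ is small.

The change in the first inner product is
\[
 \langle J_l^T(T-\tilde T),\,J_l'^TT'Q\Pi\rangle
 +\langle J_l^T\tilde TQ\Pi,\,J_l'^T(T'-\tilde T')\rangle .
\]
For the second, put $\tilde N=\tilde T^T\tilde T-\tau(\tr M)I$. Then $N-\tilde N$ is the symmetric part of $(T+\tilde T)^T(T-\tilde T)$, so the change is
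\[
 \langle(T+\tilde T)^T(T-\tilde T),\,QN'Q\Pi\rangle
 +\langle Q\tilde NQ\Pi,\,(T'+\tilde T')^T(T'-\tilde T')\rangle .
\]
Both $N'Q\Pi$ and $\tilde NQ\Pi$ are small, because $\tau\tr M$ and $\tau\tr M'$ are $O(n_L/n)$ in every $L^p$. All four terms are thus inner products of two small matrices, as required.

\emph{Gaussian averages.} Averaging over $\tilde W$ turns the two resampled inner products into
\[
 \tau\langle M,M'\rangle\tr Q\qquad\text{and}\qquad
 \tau^2\langle M,M'\rangle\{(\tr Q)^2+\tr Q^2\}.
\]
The second formula holds because $\tilde N_{ij}\tilde N'_{ij}$ has mean $\tau^2(1+\delta_{ij})\langle M,M'\rangle$. We now average over the inputs. By (\ref{bessel}), applied to each entry of $M$, and Lemma \ref{slopes},
\[
 \E[\langle M,M'\rangle\tr Q]=\sum_i\|\E[e_iM]\|_F^2\le c\,\E\|M\|_F^2 .
\]
The same lemma gives
\[
 \E[(\tr Q)^2+\tr Q^2]\le2\|\E ee^T\|_F^2\le cn .
\]
Here $c$ depends only on the first $k$ layers. Given these layers, $\sup_x\|M\|_F^2$ has mean $O(n_L)$. Hence both quantities in (\ref{two}) have conditional mean $O_p(n_L/n)$, which proves (\ref{claims}).

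\emph{Induction step.} Since $J_k=J_{k+1}W(A_k+V)$, we have for $l>k$
\[
 S_{lk}=S_{l,k+1}B_k+\E[MWV].
\]
This proves the lemma for $S_{lk}$. Taking $l=k+1$ in the definition of $M$, we also have
\begin{align*}
 S_{kk}={}&B_k^TS_{k+1,k+1}B_k+\tau(\tr S_{k+1,k+1})\diag(\nu^k)\\
 &+B_k^T\E[MWV]+\E[MWV]^TB_k+\E[VNV]\\
 &+\tau\diag\big(\E[(\tr M)(e_i^2-\nu^k_i)]\big).
\end{align*}
The first line differs from $\hat S_k$ by at most $c\|S_{k+1,k+1}-\hat S_{k+1}\|_F$ in Frobenius norm, because $\tau|\tr X|\,|\nu^k|\le c\|X\|_F$ for matrices $X$ of size $O(n)$. The second line is controlled by (\ref{claims}). By (\ref{bessel}) and Lemma \ref{slopes}, the squared norm of the third is at most $c\tau^2\E(\tr M)^2=O_p(n_L^2/n^2)=O_p(n_L/n)$.
\end{proof}

\begin{theorem}\label{main}
For every number of outputs $1\le n_L\le Kn$,
\[
 \|G-\hat G\|_F=O_p(\sqrt{n_L}),\qquad \|G\|_F=\Theta_p(\sqrt{n\,n_L}).
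\]
\end{theorem}

\begin{proof}
Fix $k\le l$. Put $M=J_l^TJ_k$, $Z=z_*^{l-1}(z_*^{k-1})^T$ and $\hat Z=\hat C_{l-1,k-1}\oplus1$. Then
\[
 G_{lk}-\hat G_{lk}=\E[(M-\E M)\otimes Z]+S_{lk}\otimes(\E Z-\hat Z)+(S_{lk}-\hat S_{lk})\otimes\hat Z .
\]
Apply Lemma \ref{conc}(b) to each entry of $M-\E M$. The squared norm of the first term is then at most $c\,\E\|M\|_F^2=O_p(n_L)$. In the second term, $\|S_{lk}\|_F=O_p(\sqrt{n_L})$, and $\|\E Z-\hat Z\|_F=O_p(1)$ by Lemma \ref{forward}. The factors of the third term have norms $O_p(\sqrt{n_L/n})$ and $O_p(\sqrt n)$. This proves the first assertion.

These estimates also give $\|\hat G\|_F=O_p(\sqrt{nn_L})$. Conversely, (\ref{nondeg}) gives $\|\hat G_{LL}\|_F\ge\|\Lambda_L\|_F\|R_{L-1}\|_F\ge\gamma\sqrt{nn_L}$. The second assertion follows.
\end{proof}

\noindent\textbf{Remark (original coordinates).} We have $(x^l,1)=(I+U_l)z_*^l$, where the last column of $U_l$ is $(m^l,0)$ and its other columns vanish. Thus $\|U_l\|=O_p(\sqrt n)$. Returning to the coordinates $(W_l,b^l)$ multiplies $G_{lk}-\hat G_{lk}$ by $I\otimes(I+U_{l-1})$ on the left and by $I\otimes(I+U_{k-1})^T$ on the right. The terms with at most one factor $U$ have Frobenius norm $O_p(\sqrt{nn_L})$. So does the term with two, since it involves only the bias--bias part $S_{lk}-\hat S_{lk}$. There are $P^2\asymp n^4$ entries, so their root mean square is $O_p(\sqrt{n_L}/n^{3/2})=O_p(1/n)$.

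\medskip
\noindent\textbf{Remark (the rate is attained).} Let $\varphi_L$ be ReLU, $f=(\varphi_L')^2$ and $z=z^{L-1}$. The entries of $G$ between the bias and the weights $w_i$ of output unit $i$ form the vector $\E[f(u^L_i)z]$. The corresponding entries of $\hat G$ vanish. We have
\[
 w_i\cdot\E[f(u^L_i)z]=\bar f'(\mu^L_i)\,w_i^TC_{L-1,L-1}w_i+\bar f(\mu^L_i)\,w_i\cdot\E z+w_i\cdot\E[r_iz].
\]
By the Residual Lemma and the proofs of Lemmas \ref{forward} and \ref{slopes}, this vector, indexed by $i$, is within $O_p(\sqrt{n_L/n})$ of $v_L\bar f'(\mu^L)$. Since $\bar f'>0$ and $|w_i|\le\|W_L\|$, (\ref{nondeg}) gives $\|G-\hat G\|_F=\Theta_p(\sqrt{n_L})$.

\section{Inverse Fisher information and natural gradient}

The error in Theorem \ref{main} is small enough to give a multiplicative comparison, which is preserved by inversion.

\begin{theorem}\label{inverse}
The matrix $\hat G$ is positive definite, and $\hat G^{-1}$ is block tridiagonal with respect to the layers. Given the quantities (\ref{pass}) and $C_0$, it can be applied to a vector in $O(n^3)$ operations. If $n_L\to\infty$, at any rate, then $G\approx\hat G$. That is, the eigenvalue distribution of $\hat G^{-1}G$ converges weakly in probability to the point mass at 1.
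\end{theorem}

\begin{proof}
Take independent centered vectors $\eta^0,\dots,\eta^{L-1}$ and $\omega^1,\dots,\omega^L$ with covariances $R_l$ and $\Lambda_l$. Define
\[
 \hat z^0=\eta^0,\quad\hat z^l=F_l\hat z^{l-1}+\eta^l,\qquad
 \hat g^L=\omega^L,\quad\hat g^l=B_l^T\hat g^{l+1}+\omega^l .
\]
Let a tangent vector $p$ have weight components $X_l$ and bias components $\beta_l$. By (\ref{Chat}), (\ref{Shat}) and (\ref{Ghat}), $p^T\hat Gp$ is the variance of $\sum_l\hat g^l\cdot(X_l\hat z^{l-1}+\beta_l)$. In this sum, the terms bilinear in different pairs $(\omega^j,\eta^k)$ are uncorrelated with each other and with $\sum_l\hat g^l\cdot\beta_l$. The pair $(\omega^l,\eta^{l-1})$ occurs only in $\omega^l\cdot X_l\eta^{l-1}$. Therefore
\begin{equation}\label{lower}
 p^T\hat Gp\ge\sum_l\|\Lambda_l^{1/2}X_lR_{l-1}^{1/2}\|_F^2+\Var\Big(\sum_l\hat g^l\cdot\beta_l\Big).
\end{equation}
All $R_l$ and $\Lambda_l$ are positive definite, and the map $\omega\mapsto\hat g$ is invertible. So $\hat G$ is positive definite.

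For $l\ge2$, put $\Psi_l=(\hat S_lB_{l-1}\hat S_{l-1}^{-1})\otimes(F_{l-1}\oplus1)$. By (\ref{Ghat}), $\hat G_{lk}=\Psi_l\hat G_{l-1,k}$ for all $k<l$. Let $U$ have identity blocks on the diagonal, the blocks $-\Psi_l$ in positions $(l,l-1)$, and zeros elsewhere. Then $U\hat G$ is block upper triangular. So is $U\hat GU^T$, which is symmetric and hence block diagonal. We obtain
\begin{equation}\label{tri}
\begin{gathered}
 \hat G^{-1}=U^T\diag(\Omega_1^{-1},\dots,\Omega_L^{-1})\,U,\\
 \Omega_1=\hat G_{11},\qquad\Omega_l=\hat G_{ll}-\Psi_l\hat G_{l-1,l-1}\Psi_l^T .
\end{gathered}
\end{equation}
This matrix is block tridiagonal.

Formula (\ref{tri}) can be evaluated by the method of Martens and Grosse (2015). Each $\Omega_l$ has the form $X\otimes Y-X'\otimes Y'$, with symmetric factors of size $O(n)$ and with $X,Y$ positive definite. Diagonalizing each of the pairs $(X,X')$ and $(Y,Y')$ by a congruence diagonalizes $\Omega_l$. Thus only a bounded number of matrix products, inversions and symmetric eigendecompositions of size $O(n)$ are needed.

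It remains to compare $G$ with $\hat G$. By (\ref{nondeg}) and downward induction, $\tr\hat S_l\ge\tr\Lambda_l\ge\gamma n_L$. Fix $\delta>0$. Set to zero all bias components, and all weight components entering or leaving a unit that is exceptional in (\ref{nondeg}) for $\min(\rho^l_i,\nu^l_i)$, or for $(a^L_i)^2+\nu^L_i$ in the output layer. This defines a subspace of codimension at most $2\delta P+O(n)$. On it, (\ref{lower}) gives $p^T\hat Gp\ge\gamma_\delta(n_L/n)|p|^2$.

Given a positive semidefinite $H$, we further require $p$ to be orthogonal to the eigenvectors of $H-\hat G$ whose eigenvalues exceed $\varepsilon\gamma_\delta n_L/(2n)$ in absolute value. Then $|p^T(H-\hat G)p|\le(\varepsilon/2)\,p^T\hat Gp$. Counting these eigenvectors gives
\begin{equation}\label{count}
 d_\varepsilon(H,\hat G)\le2\delta P+O(n)+\frac{4n^2\|H-\hat G\|_F^2}{\varepsilon^2\gamma_\delta^2\,n_L^2}.
\end{equation}
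Since $\delta$ is arbitrary and $P\asymp n^2$,
\begin{equation}\label{criterion}
 \|H-\hat G\|_F=o_p(n_L)\quad\text{implies}\quad H\approx\hat G .
\end{equation}
By Theorem \ref{main}, this applies to $H=G$ when $n_L\to\infty$.
\end{proof}

\noindent\textbf{Remark.} Suppose $m^0=0$, all $\sigma_{bl}=0$, and the activations are odd. Then all $\mu^l$ vanish, so we may take $\delta=0$ in (\ref{count}). The fraction of exceptional eigenvalues is then $O_p(1/(\varepsilon^2n_L))$. In general some exceptions are unavoidable. In an ordinary ReLU network, rescaling the incoming and outgoing parameters of a hidden unit leaves the output unchanged, so $G$ is singular.

\section{Validity of the unit-wise Fisher information}

We can now measure what is lost in passing from $G$ to $G^*$. Put
\[
 \alpha_l=\frac1{n_l}\sum_i(a^l_i)^2,\qquad\alpha=\max_{1\le l<L}\alpha_l,
\]
and
\begin{align*}
 \Xi={}&\sum_{l=1}^{L-1}\sigma_{l+1}^4\alpha_l^2\,\|\hat S_{l+1}\|_F^2\|\hat C_{l-1}\|_F^2\\
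 &+2\sum_{1\le k<l\le L}\frac{n_{l-1}}{n_{k-1}}\|\hat S_l\|_F^2\|\hat C_{k-1}\|_F^2
 \prod_{j=k}^{l-1}\sigma_j^2\sigma_{j+1}^2\alpha_j^2 .
\end{align*}
The first sum comes from pairs of units in one layer, and the second from pairs in different layers.

\begin{theorem}\label{unit}
We have
\begin{equation}\label{error}
 \|G-G^*\|_F=\sqrt\Xi+O_p(\sqrt n).
\end{equation}
If also $n_L\ge n/K$, then $\gamma\alpha\le\sqrt\Xi/\|G\|_F\le c\alpha$, and the following are equivalent.

(i) $G\approx G^*$.

(ii) $G\approx H$ for some positive semidefinite $H$ that is block diagonal with respect to the layers. Here $H$ may depend on the parameters in any way.

(iii) $\alpha\to0$ in probability.
\end{theorem}

\begin{proof}
Deleting the blocks of single units is an orthogonal projection for the Frobenius norm. By Theorem \ref{main}, it suffices to prove (\ref{error}) for $\hat G$ and its unit-wise part.

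Fix $j$. All the quantities (\ref{pass}) depend on $W_j$ only through $W_jm^{j-1}$. The same holds for $\hat S_{lk}$ with $k\ge j$ and for $\hat C_{lk}$ with $l<j$. Resample $W_j$ along $m^{j-1}$, as in the proof of the domino lemma. The resulting copy $\tilde W_j$ is independent of all these objects. The difference $W_j-\tilde W_j$ has rank at most one, so its Frobenius norm is $O_p(1)$.

Let $X,Y$ be independent of $\tilde W_j$, with operator norms $O_p(1)$. Then $\|X\tilde W_jY\|_F$ has conditional second moment $\tau_j\|X\|_F^2\|Y\|_F^2$. Its conditional variance is $O_p(1/n)$ by the Gaussian Poincar\'e inequality. We apply this to $\hat S_{lk}=\hat S_{l,k+1}W_{k+1}A_k$ and $\hat C_{lk}=A_lW_l\hat C_{l-1,k}$ for $k<l$, and obtain
\begin{equation}\label{norms}
\begin{aligned}
 \|\hat S_{lk}\|_F&=\sigma_{k+1}\sqrt{\alpha_k}\;\|\hat S_{l,k+1}\|_F+O_p(1),\\
 \|\hat C_{lk}\|_F&=\sigma_l\sqrt{\alpha_ln_l/n_{l-1}}\;\|\hat C_{l-1,k}\|_F+O_p(1).
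\end{aligned}
\end{equation}
Similarly, the Frobenius norm of the off-diagonal part of $A_l\tilde W_{l+1}^T\hat S_{l+1}\tilde W_{l+1}A_l$ has conditional variance $O_p(1/n)$. Its conditional second moment is
\[
 \tau_{l+1}^2\|\hat S_{l+1}\|_F^2\sum_{i\ne i'}(a^l_ia^l_{i'})^2
 =\sigma_{l+1}^4\alpha_l^2\|\hat S_{l+1}\|_F^2+O_p(1).
\]
So the off-diagonal part of $\hat S_l$ has norm $\sigma_{l+1}^2\alpha_l\|\hat S_{l+1}\|_F+O_p(1)$. The Frobenius norm of a Kronecker product is the product of the norms, and every factor in (\ref{Ghat}) has norm $O_p(\sqrt n)$. Iterating (\ref{norms}) and collecting the blocks proves (\ref{error}).

Now let $n_L\ge n/K$. We have $\hat S_l\succeq\Lambda_l$ and $\hat C_l\succeq R_l$, and these matrices have traces at least $\gamma n$. So all $\|\hat S_l\|_F$ and $\|\hat C_l\|_F$ are $\Theta_p(\sqrt n)$. Hence $\gamma n\alpha\le\sqrt\Xi\le cn\alpha$, while $\|G\|_F=\Theta_p(n)$.

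If (iii) holds, then $\|G^*-\hat G\|_F=o_p(n)$ by (\ref{error}) and Theorem \ref{main}. Then (\ref{criterion}) gives $G^*\approx\hat G\approx G$, which is (i). Clearly (i) implies (ii).

To show that (ii) implies (iii), let $H$ be block diagonal with respect to the layers. Take a subspace realizing $d=d_\varepsilon(G,H)$. Its intersections with the coordinate spaces of layers $l+1$ and $l$ have codimension at most $d$ in these spaces. Let $p$ and $q$ be unit vectors in the two intersections. The form $H$ takes the same value at $p+q$ and $p-q$, so the two values of $G$ agree within a factor $e^{2\varepsilon}$. Therefore
\[
 4|p^TGq|\le2(e^{2\varepsilon}-1)\|G\| .
\]
It follows that at most $2d$ singular values of $G_{l+1,l}$ exceed $c\varepsilon$, and so $\|G_{l+1,l}\|_F^2\le c(d+\varepsilon^2P)$. On the other hand, (\ref{norms}) and Theorem \ref{main} give $\|G_{l+1,l}\|_F\ge\gamma n\alpha_l-c\sqrt n$. We conclude that
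\begin{equation}\label{obstruction}
 \alpha^2\le c\Big(\frac{d_\varepsilon(G,H)}P+\varepsilon^2+\frac1n\Big),
\end{equation}
where $c$ depends neither on $H$ nor on $\varepsilon$. Since $\varepsilon$ is arbitrary, (ii) implies (iii).
\end{proof}

For example, take one hidden ReLU layer, a linear output, $x\sim N(0,I)$, all widths equal to $n$, $\sigma_l=1$ and $\sigma_{bl}=0$. Then $\alpha=1/4$, and $\|G-G^*\|_F=\sqrt3\,n/4+O_p(\sqrt n)$. A relative error of order 1 is in fact the usual case.

\begin{corollary}
Consider an ordinary network with $n_L\ge n/K$. Suppose that some hidden layer $l$ has a monotone activation or has $\sigma_{bl}>0$. Then $\|G-G^*\|_F=\Theta_p(\|G\|_F)$. Moreover, for every $\delta>0$ there is $\varepsilon>0$ such that the following holds with probability at least $1-\delta$ for all large $n$. For every positive definite $H$ that is block diagonal with respect to the layers, at least $\varepsilon P$ eigenvalues of $H^{-1}G$ lie outside $[e^{-\varepsilon},e^\varepsilon]$.
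\end{corollary}

\begin{proof}
By Theorem \ref{unit} and (\ref{obstruction}), it suffices to show that $1/\alpha_l=O_p(1)$. If $\varphi_l$ is monotone, then $\bar\varphi_l'$ never vanishes, and (\ref{nondeg}) applies.

Suppose instead that $\sigma_{bl}>0$. Gaussian convolution is injective on bounded functions, so $\bar\varphi_l'$ is not identically zero. The mean of $\bar\varphi_l'(\mu)^2$ over $\mu\sim N(0,s)$ is therefore a continuous positive function of $(s,v)\in(0,\infty)^2$. Given the earlier layers, $\alpha_l$ is an average of $n_l$ bounded independent variables with this mean at $(s_l,v_l)$. Since $s_l\ge\sigma_{bl}^2$, the claim follows from Chebyshev's inequality.
\end{proof}

Slope centering removes the obstruction for every admissible activation and every bias variance.

\begin{corollary}
In the slope-centered network, $\|G-G^*\|_F/\|G\|_F=O_p(1/\sqrt n)$ for all $1\le n_L\le Kn$. If $n_L\to\infty$, then
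\[
 G\approx G^*\approx\bigoplus_{l=1}^L\Lambda_l\otimes(R_{l-1}\oplus1).
\]
The last matrix is diagonal whenever $C_0$ is.
\end{corollary}

\begin{proof}
Here $A_l=0$ for $l<L$, so the displayed direct sum is $\hat G$. It is unit-wise block diagonal. Hence $\|G-G^*\|_F^2+\|G^*-\hat G\|_F^2=\|G-\hat G\|_F^2$. Apply Theorem \ref{main} and (\ref{criterion}).
\end{proof}

\section{Conclusions}

The entries of the Fisher information that connect different units are individually small. Together they are generally as large as the blocks of single units, and they are carried by the mean slopes. The matrix $\hat G$ reproduces them with relative error $O_p(1/\sqrt n)$. When the output layer is wide, a metric whose inverse couples adjacent layers is spectrally correct. The unit-wise metric is correct exactly when the mean slopes vanish asymptotically.

These results concern random parameters and fixed depth. The spectral statements require $n_L\to\infty$ and leave out $o_p(P)$ directions. Unlike an entrywise estimate, they also need some assumption on the input law, because an input with only $N$ possible values gives $\operatorname{rank}G\le Nn_L$. Residual networks and trained networks are not covered.

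\section*{Appendix I: \; Proof of the Residual Lemma}

Condition on the layers before $l$, and let $\E_W$ average over the parameters of layer $l$. Write $z=z^{l-1}$, $m=m^{l-1}$, $v=v_l$, $s=s_l$ and $\tau=\tau_l$. The functions $r_i$ are independent and identically distributed.

Consider one unit with weights $w$, and write its operating point as $\mu=\sqrt s\,\zeta$ with $\zeta$ standard Gaussian. If $s=0$, take $\zeta$ independent of $w$. For fixed $x,x'$, the vector
\[
 (\zeta,\xi_1,\xi_2)=(\zeta,\;w\cdot z(x),\;w\cdot z(x'))
\]
is centered Gaussian with covariance $\Sigma+\Delta$, where $\Sigma=\diag(1,v,v)$ and
\[
 \Delta_{00}=0,\quad\Delta_{01}=\frac{\tau\,m\cdot z(x)}{\sqrt s},\quad
 \Delta_{11}=\tau|z(x)|^2-v,\quad\Delta_{12}=\tau\,z(x)\cdot z(x').
\]
The entries $\Delta_{02}$ and $\Delta_{22}$ are obtained by replacing $x$ with $x'$, and $\Delta_{01}=\Delta_{02}=0$ if $s=0$. Note that $\tau|m|/\sqrt s\le\sqrt\tau$. By (\ref{hyp}), Lemma \ref{conc} and the moment bound for Lipschitz functions,
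\begin{equation}\label{Delta}
 (\E\|\Delta\|^6)^{1/6}\le c/\sqrt n .
\end{equation}

Let $p_t$ be the density of $N(0,\Sigma+t\Delta)$. It obeys the classical heat equation
\[
 \partial_tp_t=\mathcal Lp_t,\qquad\mathcal L=\tfrac12\sum_{a,b=0}^2\Delta_{ab}\partial_a\partial_b .
\]
Suppose $\|\Delta\|\le\frac12\min(1,v)$. For measurable $h$ of polynomial growth, Taylor's formula in $t$ gives
\begin{equation}\label{taylor}
 \Big|\int hp_1-\sum_{j<q}\frac1{j!}\int h\,\mathcal L^jp_0\Big|\le c\|\Delta\|^q,\qquad q=2,3.
\end{equation}
Only the density is differentiated, so $h$ need not be smooth. The constant depends only on $v$ and the growth bound of $h$. Also, $\partial_0^{i}\partial_1^{j}\partial_2^{k}p_0$ equals $p_0$ times a product of polynomials of degrees $i,j,k$ in $\zeta,\xi_1,\xi_2$ respectively.

Take $h=r_f(\sqrt s\zeta,\xi_1)\,r_f(\sqrt s\zeta,\xi_2)$. Then $\int hp_1$ is the kernel $\kappa(x,x')=\E_W[r_i(x)r_i(x')]$. Since $r_f$ is orthogonal to affine functions of $\xi$, a term of the sum in (\ref{taylor}) vanishes unless it contains $\partial_1^2\partial_2^2$. This first happens in $\mathcal L^2$, with coefficient $\Delta_{12}^2+\frac12\Delta_{11}\Delta_{22}$. Hence
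\begin{equation}\label{kappa}
 |\kappa|\le c\|\Delta\|^2,\qquad
 |\kappa-\beta(2\Delta_{12}^2+\Delta_{11}\Delta_{22})|\le c\|\Delta\|^3,
\end{equation}
where $\beta=O_p(1)$ does not depend on $x,x'$. Both bounds remain true for $\|\Delta\|>\frac12\min(1,v)$, because the growth bound on $r_f$ gives $|\kappa|\le c(1+\|\Delta\|)$.

From (\ref{Delta}) and (\ref{kappa}), we get
\begin{equation}\label{A1}
 \E_W(\E r_i)^2=\E\kappa\le\frac cn,\qquad
 \E_W(\E r_ir_j)^2=\E\kappa^2\le\frac c{n^2}\quad(i\ne j).
\end{equation}
Summing over units bounds $|\E r|^2$ and the off-diagonal part of $\E rr^T$ as claimed.

Next, let $k<l$ and $y=z^k-\E z^k$. By (\ref{kappa}),
\begin{align*}
 \E_W|\E[r_iy]|^2&=\E[\kappa(x,x')\;y(x)\cdot y(x')]\\
 &\le2|\beta|\tau^2\sum_j\|\E[y_jzz^T]\|_F^2+|\beta|\,|\E[\Delta_{11}y]|^2\\
 &\quad+c\,\E\big[\|\Delta\|^3\,|y(x)\cdot y(x')|\big].
\end{align*}
The first term is at most $c\tau^2\E|y|^2\le c/n$, by Lemma \ref{conc}(b). The second is at most $c\,\E\Delta_{11}^2\le c/n$, by (\ref{bessel}). The third is at most $cn^{-3/2}n^{1/2}$, by (\ref{Delta}) and Lemma \ref{conc}(c). We have $\E[r_iz^k]=\E[r_iy]+\E r_i\,\E z^k$, so (\ref{hyp}) and (\ref{A1}) give $\E_W|\E[r_iz^k]|^2\le c/n$. Summing over $i$ bounds $\|\E\,r(z^k)^T\|_F^2$.

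For the diagonal of $\E rr^T$, put $g(\mu,\xi)=r_f(\mu,\xi)^2-\E_\xi\, r_f(\mu,\xi)^2$. Apply (\ref{taylor}) with $q=2$ to $h=g(\sqrt s\zeta,\xi_1)\,g(\sqrt s\zeta,\xi_2)$. Since $g$ has mean zero in $\xi$, only the term containing $\partial_1\partial_2$ survives. The corresponding kernel $\kappa_g$ thus satisfies
\[
 |\kappa_g-\beta'\Delta_{12}|\le c\|\Delta\|^2,
\]
where $\beta'=O_p(1)$ does not depend on $x,x'$. The bound extends to large $\Delta$, because $|\kappa_g|\le c(1+\|\Delta\|^2)$. Finally, $\E\Delta_{12}=\tau|\E z|^2\le c/n$, so
\[
 \E_W\big(\E r_i^2-\E_\xi\, r_f(\mu^l_i,\xi)^2\big)^2=\E\kappa_g\le c/n .
\]
Summing over $i$ completes the proof. \qed

\section*{Appendix II: \; Coefficients for ReLU}

Let $\Phi$ and $\phi$ be the standard Gaussian distribution function and density. For $\varphi(u)=\max(u,0)$ and $t=\mu/\sqrt v$, the quantities (\ref{pass}) of the ordinary network are
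\[
 a=\Phi(t),\qquad m=\mu\Phi(t)+\sqrt v\,\phi(t),\qquad
 \nu=a(1-a),\qquad\rho=v\nu-m(m-\mu).
\]
The last formula follows from $\E_\xi\varphi(\mu+\xi)^2=\mu m+va$.

\end{document}
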